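# Score Slabs as an Elementary Route to the Boundary-Mass Pushforward Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are transformed, how much probability ends up next to the decision boundary? The pushforward law of Zhang, Shen, Chen, Yu, and Yu answers this for a $C^1$ diffeomorphism $T$: boundary mass is reweighted by $\|DT^{-\top}n\|$, where $n$ is the unit normal. Their proof quotes the transformation rule for hypersurface area, which is equivalent to the law, and cancels two determinants. We give a short proof that computes no area element. A sample has the same classifier score before and after the map, so a **score slab**, the set where the score is small, has the same probability in both spaces. One elementary estimate turns thin slabs into surface integrals, and the chain rule supplies the normal factor. The hypersurface area formula, the coarea formula, and the cofactor identity are not used. The proof gives the law at full strength and needs no finiteness assumption. It also extends to non-invertible and dimension-reducing maps.

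## 1 Introduction

A feature map can leave every prediction unchanged while moving examples toward or away from the decision boundary. Zhang et al. [2026] measure this effect and use it to estimate label demand. For a classifier $f=\mathbf 1_A$ on $\mathbb R^d$ and a law $P$ with density $p$, their boundary mass and effective boundary complexity are

$$
\mu_P^+(f):=2\int_{\partial A}p\,d\mathcal H^{d-1},
\qquad
\psi_{\rm eff}(f,P):=\frac{\mu_P^+(f)}{\min\{P(A),P(A^c)\}},
\tag{1}
$$

where $\mathcal H^{d-1}$ is Hausdorff measure. Their main theorem describes how $\mu^+$ changes under a $C^1$ diffeomorphism $T$. They deduce it from the quoted formula

$$
\int_{T(\partial A)}u\,d\mathcal H^{d-1}
=\int_{\partial A}(u\circ T)\,|\det DT|\,\|DT^{-\top}n\|\,d\mathcal H^{d-1}
\tag{2}
$$

by taking $u$ to be the transformed density.

All of the difficulty lies in Eq. (2). Indeed, for a compactly supported continuous density $u$, the theorem applied to $p=(u\circ T)|\det DT|$ is exactly Eq. (2). A complete proof along this route must establish the area formula for maps between surfaces and then evaluate the tangential Jacobian. The determinant produced by that work is cancelled in the last line.

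We avoid the computation by transporting probabilities, which $T$ preserves by definition. Surface measure is then needed only within each space separately, where a rotation makes the boundary nearly horizontal.

**Contributions.**

- **An elementary proof of the pushforward law:** we derive the full theorem from one local estimate and the chain rule. The only facts used about Hausdorff measure are its normalization and its Lipschitz bound. Appendix A contains the whole argument.
- **A wider range of maps:** the same argument gives a law for $C^1$ maps $\mathbb R^d\to\mathbb R^m$ that are transverse to a feature-space boundary, when the data have compact support.

## 2 Boundary Mass and Score Slabs

**Definition 1 (Local score).** A local score for $\partial A$ is a $C^1$ function $h$ on an open set $U\subset\mathbb R^d$ such that $\nabla h$ never vanishes and $\partial A\cap U=\{h=0\}$. Its slab of half-width $t$ is $\{x\in U:|h(x)|\le t\}$.

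A $C^1$ boundary has a local score near each of its points, namely the vertical height above its local graph. On the boundary, $n=\pm\nabla h/\|\nabla h\|$. As in Zhang et al. [2026], Eq. (1) refers to a version of the density that is continuous near the boundary. Any two such versions agree on the boundary.

**Lemma 1 (Score-slab limit).** *Let $U\subset\mathbb R^d$ be open, let $h\in C^1(U)$ have nowhere vanishing gradient, and let $u\ge0$ be continuous with compact support in $U$. Then*

$$
\lim_{t\to0^+}\frac1{2t}\int_{\{|h|\le t\}}u\,\|\nabla h\|\,dx
=\int_{\{h=0\}}u\,d\mathcal H^{d-1}.
\tag{3}
$$

The slab has thickness about $2t/\|\nabla h\|$, which explains the weight on the left. The proof, in Appendix A.2, compares both sides with one integral over a tangent plane. The single ratio $\|\nabla h\|/\partial_dh$ controls both errors, and it is close to $1$ when the last coordinate axis is nearly normal to the surface.

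## 3 Related Work

**Area formulas.** Eq. (2) combines the area formula [Federer, 1969, §3.2; Evans and Gariepy, 1992, §3.3] with the cofactor identity known in mechanics as Nanson's formula [Ciarlet, 1988, §1.7]. Maggi [2012, Proposition 17.1] gives a version for sets of finite perimeter. We borrow from proofs of the area formula the device of working on pieces where a map is nearly linear. Here the only linear maps needed are isometries, so no surface Jacobian has to be defined or evaluated.

**Level sets and delta functions.** The statement of Lemma 1 is classical. It is the identity $\delta(h)=dS/\|\nabla h\|$ [Hörmander, 1983, Theorem 6.1.5]. It is usually obtained from the coarea formula, as in Kublik and Tsai [2016], or from the area element of a graph, which for Hausdorff measure is a case of the area formula.

The closest earlier idea is that of Cottet and Maitre [2006], who read the stretching of a membrane in an incompressible flow from the gradient of a transported level-set function. We claim neither this idea nor the identity as new. Our contribution is to combine transport against $P$ with a direct two-sided estimate for Eq. (3). The first removes the determinant cancellation, and the second removes the area and coarea formulas.

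## 4 Representation Pushforward through Scores

What does a representation leave unchanged? It distorts distances, areas, and densities, but it preserves the score of each sample. We obtain the pushforward law from this invariance and then drop invertibility.

### 4.1 Pushforward law

Fix a $C^1$ diffeomorphism $T$ of $\mathbb R^d$, and put $Q=T_\#P$ and $g=\mathbf 1_{T(A)}$. The following is Theorem 2 of Zhang et al. [2026], without their assumption that the integral is finite.

**Theorem 1 (Pushforward law).** *Suppose that $\partial A$ is $C^1$ and that the density $p$ of $P$ is continuous on a neighborhood of $\partial A$. Then, as an identity in $[0,\infty]$,*

$$
\mu_Q^+(g)=2\int_{\partial A}p(x)\,\|DT(x)^{-\top}n(x)\|\,d\mathcal H^{d-1}(x).
\tag{4}
$$

If $h$ is a local score for $\partial A$, then $k=h\circ T^{-1}$ is a local score for $\partial T(A)$, and $T$ maps each slab of $h$ exactly onto the corresponding slab of $k$. Lemma 1 weights the first slab by $\|\nabla h\|$ and the second by $\|\nabla k\|$. The factor in Eq. (4) is the ratio of these two weights. Appendix A.3 gives the complete proof. Since $Q(T(A))=P(A)$, Eq. (4) also determines $\psi_{\rm eff}(g,Q)$ whenever $0<P(A)<1$.

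**Comparison with the area-formula proof.** With its citation unfolded, the standard proof has five parts:

1. Compute the Hausdorff measure of linear images by polar decomposition.
2. Pass to nonlinear parametrizations by local linearization.
3. Pass to maps between surfaces by multiplicativity of Jacobians.
4. Evaluate the tangential Jacobian by the cofactor identity.
5. Cancel its determinant against that of the density.

Our proof keeps only the isometric case of part 2. In place of the rest it uses a one-variable substitution and the chain rule.

### 4.2 Non-invertible representations

The invariance of the score does not require $T$ to have an inverse or a square Jacobian. The argument therefore applies to a head $\mathbf 1_G$ defined on a feature space of another dimension.

**Theorem 2 (Transverse feature maps).** *Let $T:\mathbb R^d\to\mathbb R^m$ be $C^1$, and let $G\subset\mathbb R^m$ have $C^1$ boundary with unit normal $\nu$. Put $\Sigma=T^{-1}(\partial G)$, and assume that $DT(x)^\top\nu(Tx)\ne0$ on $\Sigma$. Suppose that $P$ has compact support and a density $p$ continuous near $\Sigma$, and that $Q=T_\#P$ has a density $q$ continuous near $\partial G$. Then*

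$$
\mu_Q^+(\mathbf 1_G)=2\int_\Sigma\frac{p(x)}{\|DT(x)^\top\nu(Tx)\|}\,d\mathcal H^{d-1}(x).
\tag{5}
$$

Appendix B proves this and shows that the support assumption cannot simply be dropped. It also recovers the boundary-tube expansion of Zhang et al. [2026, Theorem 1] from the same local calculation.

## 5 Conclusion

Boundary mass is a limit of gradient-weighted slab probabilities. A representation preserves the probabilities and changes the gradient by the chain rule. These two facts prove the pushforward law, and they explain why no determinant appears in it.

## References

P. G. Ciarlet. *Mathematical Elasticity, Volume I: Three-Dimensional Elasticity.* North-Holland, 1988.

G.-H. Cottet and E. Maitre. A level set method for fluid-structure interactions with immersed surfaces. *Mathematical Models and Methods in Applied Sciences*, 16:415–438, 2006.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

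H. Federer. *Geometric Measure Theory.* Springer, 1969.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

S. G. Krantz and H. R. Parks. Distance to $C^k$ hypersurfaces. *Journal of Differential Equations*, 40:116–120, 1981.

C. Kublik and R. Tsai. An extrapolative approach to integration over hypersurfaces in the level set framework. arXiv:1610.09972, 2016.

F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, 2012.

S. Zhang, Z. Shen, S. Chen, Y. Yu, and H. Yu. Boundary mass in feature space as a label-budget diagnostic for representations. arXiv:2611.11525, 2026.

## Appendix A: Complete Proof of the Pushforward Law

### A.1 Background

Write $C_c(U)$ for the continuous functions with compact support in $U$. Besides Fubini's theorem, the inverse function theorem, and partitions of unity, we use two facts about Hausdorff measure.

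- **(H1)** On $\mathbb R^{d-1}$, the measure $\mathcal H^{d-1}$ is Lebesgue measure. This fixes its normalization. For $d=1$, it is unit mass on a point.
- **(H2)** An $L$-Lipschitz map multiplies $\mathcal H^{d-1}$ by at most $L^{d-1}$. This is immediate from the definition, since the diameters of covering sets grow by a factor of at most $L$.

For $\mu_Q^+(g)$ in Theorem 1 to be defined, $Q$ needs a density that is continuous near $T(\partial A)$. The ordinary change of variables provides $q=(p/|\det DT|)\circ T^{-1}$. The proof uses only the continuity of $q$, never this formula.

### A.2 Proof of Lemma 1 (Score-Slab Limit)

Fix $\kappa>1$. As $\kappa$ is arbitrary, it suffices to show that the limit exists and that each side of Eq. (3) is at most $\kappa^d$ times the other.

**Step 1: Localization.** Both sides are additive in $u$, and both vanish if $h$ has no zero on the support of $u$. By a finite partition of unity, we may assume that $u\in C_c(N)$, where $N$ is a neighborhood, of our choice, of a zero $a$ of $h$.

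Choose orthonormal coordinates $x=(y,r)\in\mathbb R^{d-1}\times\mathbb R$ with $\nabla h(a)$ in the positive $r$-direction. By the inverse function theorem, $(y,r)\mapsto(y,h(y,r))$ has a $C^1$ local inverse $\Gamma(y,s)=(y,\gamma(y,s))$ at $a$. Take $N=\Gamma(B\times(-\varepsilon,\varepsilon))$, with the open ball $B$ and $\varepsilon>0$ so small that

$$
1\le\theta:=\frac{\|\nabla h\|}{\partial_rh}\le\kappa\quad\text{on }N.
$$

This is possible because $\theta(a)=1$. Put $M=\int_Bu(\Gamma(y,0))\,dy$.

**Step 2: The slab.** On each vertical line, substitute $s=h(y,r)$, so that $\|\nabla h\|\,dr=\theta\,ds$. For $t<\varepsilon$, Fubini's theorem gives

$$
\int_{\{|h|\le t\}}u\,\|\nabla h\|\,dx=\int_{-t}^tF(s)\,ds,
\qquad
F(s):=\int_B(u\theta)(\Gamma(y,s))\,dy.
\tag{6}
$$

The function $(u\theta)\circ\Gamma$ is continuous with compact support, so $F$ is continuous. The limit in Eq. (3) therefore exists and equals $F(0)\in[M,\kappa M]$.

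**Step 3: The surface.** Differentiating $h(y,\gamma(y,0))=0$ gives $1+\|\nabla_y\gamma\|^2=\theta^2\le\kappa^2$. Since $B$ is convex, the bijection $y\mapsto\Gamma(y,0)$ from $B$ to $N\cap\{h=0\}$ is $\kappa$-Lipschitz. Its inverse is a projection and is $1$-Lipschitz. By (H1) and (H2), the right side of Eq. (3) lies in $[M,\kappa^{d-1}M]$.

Both sides thus lie in $[M,\kappa^dM]$. ∎

### A.3 Proof of Theorem 1 (Pushforward Law)

**Step 1: Transport of the score.** Let $h$ be a local score for $\partial A$ on an open set $U$ where $p$ is continuous. Since $T$ is a homeomorphism, $\partial T(A)=T(\partial A)$. The function $k=h\circ T^{-1}$ satisfies $\nabla k(Tx)=DT(x)^{-\top}\nabla h(x)$, so it is a local score for $\partial T(A)$ on $T(U)$. The ratio

$$
\rho(x):=\frac{\|\nabla k(Tx)\|}{\|\nabla h(x)\|}
$$

is continuous on $U$ and equals $\|DT^{-\top}n\|$ on $\partial A\cap U$.

**Step 2: Equality of slab integrals.** Let $0\le\chi\in C_c(U)$. Because $Q=T_\#P$ and $k\circ T=h$, for every $t>0$ we have

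$$
\int_{\{|k|\le t\}}(\chi\circ T^{-1})\,\|\nabla k\|\,dQ
=\int_{\{|h|\le t\}}\chi\rho\,\|\nabla h\|\,dP.
$$

Divide by $2t$ and apply Lemma 1, with $u=(\chi\circ T^{-1})q$ on the left and $u=\chi\rho p$ on the right. This gives

$$
\int_{\partial T(A)}(\chi\circ T^{-1})\,q\,d\mathcal H^{d-1}
=\int_{\partial A}\chi\,p\,\|DT^{-\top}n\|\,d\mathcal H^{d-1}.
\tag{7}
$$

**Step 3: Summation.** The sets $U$ cover $\partial A$, so a partition of unity provides countably many such functions $\chi$ with sum $1$ on $\partial A$. Sum Eq. (7) over them by monotone convergence, and multiply by $2$. ∎

## Appendix B: Supplementary Extensions

Nothing in this appendix is needed for Theorem 1.

### B.1 Proof of Theorem 2 (Transverse Feature Maps)

**Step 1: Pullback of the score.** Fix $b\in\partial G$ and a local score $k$ for $\partial G$ on an open set $V\ni b$. Put $h=k\circ T$, so that $\nabla h(x)=DT(x)^\top\nabla k(Tx)$. By hypothesis, there is an open set $U$ with

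$$
\Sigma\cap T^{-1}(V)\subset U\subset T^{-1}(V)
$$

on which $\nabla h\ne0$ and $p$ is continuous. Define $\rho$ on $U$ as in Appendix A.3. On $\Sigma\cap U$ it equals $1/\|DT(x)^\top\nu(Tx)\|$.

**Step 2: Equality of slab integrals.** The compact set $T(\operatorname{supp}P\setminus U)$ does not contain $b$. Let $V_b$ be its complement in $V$, and let $0\le\chi\in C_c(V_b)$. The compact set $\operatorname{supp}P\cap T^{-1}(\operatorname{supp}\chi)$ lies in $U$. Hence $u=(\chi\circ T)\rho p$ belongs to $C_c(U)$, and

$$
\int_{\{|k|\le t\}}\chi q\,\|\nabla k\|\,dz=\int_{U\cap\{|h|\le t\}}u\,\|\nabla h\|\,dx.
$$

Divide by $2t$ and apply Lemma 1 in dimensions $m$ and $d$. Since $\chi\circ T$ vanishes on $\Sigma\setminus U$, we obtain

$$
\int_{\partial G}\chi q\,d\mathcal H^{m-1}
=\int_\Sigma\frac{\chi(Tx)\,p(x)}{\|DT(x)^\top\nu(Tx)\|}\,d\mathcal H^{d-1}(x).
$$

**Step 3: Summation.** Sum over a partition of unity on $\partial G$ subordinate to the sets $V_b$, and multiply by $2$. ∎

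**Remark 1 (Escape of mass).** Let $\varphi$ be the standard Gaussian density. Take $T(x_1,x_2)=x_1$, $G=[0,\infty)$, and

$$
p(x_1,x_2)=|x_1|\,\varphi(x_1)\,\varphi(x_1x_2).
$$

Every hypothesis of Theorem 2 holds except compact support. The law $Q$ is standard Gaussian, so the left side of Eq. (5) is $2\varphi(0)$. The right side is $0$, because $p$ vanishes on $\Sigma=\{x_1=0\}$.

### B.2 Boundary-tube expansion

**Corollary 1 (Zhang et al., 2026, Theorem 1).** *Let $\partial A$ be compact and $C^2$, let $p$ be $C^1$ near $\partial A$, and let $X\sim P$. Then*

$$
\mathbb P\{\operatorname{dist}(X,\partial A)\le t\}=\mu_P^+(f)\,t+O(t^2)\qquad(t\to0^+).
$$

*Proof.* Near a compact $C^2$ hypersurface, the signed distance $h$ is $C^2$ and has $\|\nabla h\|=1$ [Krantz and Parks, 1981]. Cover $\partial A$ by finitely many of the neighborhoods $N$ from Appendix A.2, with $\kappa=2$ and with $p$ of class $C^1$ on each. Take a subordinate smooth partition of unity with sum $1$ near $\partial A$.

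For each member $\chi$, apply Eq. (6) to $u=\chi p$. The function $(u\theta)\circ\Gamma$ is now $C^1$ with compact support, so $F$ is $C^1$ and

$$
\int_{\{|h|\le t\}}\chi\,dP=2tF(0)+O(t^2).
$$

Lemma 1 identifies $F(0)=\int_{\partial A}\chi p\,d\mathcal H^{d-1}$. Summing over $\chi$ proves the claim. ∎
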